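\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F_{p,R}}
\newcommand{\f}{\mathbf f}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimal Dependence on the Per-Domain Sample Size\\ in Multi-class Domain Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In domain generalization, a classifier is trained on $N$ labeled data sets of size $n$ and then applied to a new, unlabeled one. For multi-class kernel methods, Deshmukh et al.\ (2019) bounded the uniform error in estimating the risk by two terms. One is at best $\sqrt{\log(N)/n}$, and the other is $N^{-1/2}$ up to logarithms. We reduce the first term without increasing the order of the second. For analytic kernels on distributions, including the Gaussian one, we construct a corrected empirical risk that works for every Lipschitz loss. With a fixed number of classes its error is of order
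\[
\frac1{\sqrt{n\log(e+N/n)}}+\frac1n+\frac1{\sqrt N},
\]
and we show that this is minimax optimal for the Crammer--Singer loss, for all $n$ and $N$. The correction introduces no further factor depending on the number of classes. For the multinomial logistic loss we make the first term exponentially small in $n$. Then $O(\log N)$ examples per domain suffice, where the earlier bound needs nearly $N$.
\end{abstract}

\section{Introduction}

Domain generalization (DG) asks for a classifier that works on a task for which no labels have been seen. The learner has labeled data from other tasks, and must infer how the right decision rule varies with the distribution of the features. In a medical application, for instance, each task is a patient, and a new patient supplies only unlabeled measurements.

Training data then have two sizes: the number $N$ of domains and the number $n$ of examples in each. Existing bounds suggest that additional domains stop helping once $N$ exceeds $n$, because each training distribution is known only to accuracy $n^{-1/2}$. This would be a serious restriction when there are many patients with few measurements each. We show that for the Gaussian kernel the restriction comes from the way the risk is estimated, and we determine how far it can be lifted.

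\subsection{Formal Problem Statement}

We use the model of \citet{blanchard11} and \citet{deshmukh19}. Features lie in $\mathcal X$ and labels in $\mathcal Y=\{1,\dots,c\}$, with $c\ge2$. Distributions $P^1,\dots,P^N$ on $\mathcal X\times\mathcal Y$ are drawn independently from an unknown law $\mu$. From each $P^i$ we observe $n$ independent pairs $(X_{ij},Y_{ij})$. A decision function maps a marginal $P_X$ and a point $x$ to scores $\f(P_X,x)\in\R^c$. For a loss $\ell:\R^c\times\mathcal Y\to\R_+$, its risk and training error are
\[
\eps(\f)=\E_{P\sim\mu}\E_{(X,Y)\sim P}\,\ell(\f(P_X,X),Y),\qquad
\widehat\eps(\f)=\frac1{Nn}\sum_{i,j}\ell(\f(\widehat P^i_X,X_{ij}),Y_{ij}),
\]
where $\widehat P_X^i$ is the empirical marginal. As in those papers, the risk uses the true marginal of the test domain. We want to estimate $\eps(\f)$ uniformly over a norm ball of decision functions.

\subsection{Related Problems}

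Distribution regression and classification have the same two-stage sampling, with one label per distribution \citep{szabo16,fiedler26}. For kernel ridge regression, \citet{bachoc23} obtain better rates by exploiting the small bias of empirical embeddings.

The closest precedent for our rate is the problem of learning the distribution of the biases of $N$ coins, each tossed $n$ times. \citet{tian17} and \citet{vinayak19} show that the optimal Wasserstein error is of order $1/n+1/\sqrt{n\log N}$ when $n\le N^{2/9-\epsilon}$. Their upper bounds use polynomial approximation of Lipschitz functions of one variable. Here the unknown parameter lies in a Hilbert space, the loss has $c$ arguments, and we cannot afford a power of $c$. Our lower bounds follow their idea of matching moments.

Several other ideas are borrowed. Unbiased estimation of a kernel feature map from a random number of samples is due to \citet{cesa11}. Our treatment of the logistic loss builds on Taylor expansion with sample splitting, as in \citet{koltchinskii23}. For Lipschitz losses we use the Poisson product estimator of an exponential \citep[see][]{beskos06}, and we smooth by a squared Fourier transform, as in \citet{dkn10}. The overall design imitates quantum mean estimation \citep{cornelissen22}, and the fractional linear map in Lemma~\ref{lem:phase} was suggested by \citet{kothari23}. Our procedure is entirely classical.

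\subsection{Prior Work on Domain Generalization}

\citet{blanchard11} introduced the kernel approach and analyzed it for two classes. The main theorem of \citet{deshmukh19} covers $c$ classes. Suppressing constants and the confidence level, it states that
\begin{equation}\label{eq:old}
\sup_{\f\in\F}|\widehat\eps(\f)-\eps(\f)|\lesssim\Big(\frac{\log N}{n}\Big)^{\alpha/2}+c^{\frac12-\frac1{\max\{2,p\}}}\frac{\log^{3/2}(cN)}{\sqrt N}.
\end{equation}
Here $\F$ is the norm ball defined in Section~\ref{sec:alg}, and $\alpha\le1$ is a H\"older exponent of the kernel. For real-valued predictors, \citet{blanchard21} simplified the analysis by treating whole data sets as independent observations, a device that we adopt. The term in $n$ is no smaller than $n^{-1/2}$ in any of these bounds.

\subsection{Analysis of Multi-class Classification}

The second term of \eqref{eq:old} comes from a Rademacher bound of \citet{lei19} for losses that are Lipschitz in the supremum norm. The vector contraction inequality of \citet{maurer16} gives a factor $\sqrt c$ in place of the logarithm. We use both results as they stand. Our corrected risk is a weighted average of ordinary loss values, so these bounds still apply to it.

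\subsection{Summary of Contributions and Outline}

Table~\ref{tab} lists what replaces the first term of \eqref{eq:old}. Our main contributions are: (1) a corrected risk for all Lipschitz multi-class losses, which moves the logarithm from the numerator to the denominator; (2) a corrected risk with exponentially small bias for the logistic loss; and (3) lower bounds for arbitrary estimators, showing that both rates are optimal and that H\"older continuity of the kernel alone permits nothing better than $n^{-\alpha/2}$. Section~\ref{sec:alg} describes the method and Section~\ref{sec:analysis} states the results. Complete proofs are in the appendices.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Kernel&Loss&Estimator&Term in $n$\\
\midrule
H\"older&Lipschitz&training error&$n^{-\alpha/2}$\\
analytic&Lipschitz&corrected&$(n\log(e+N/n))^{-1/2}+n^{-1}$\\
analytic&logistic&training error&$n^{-1}$\\
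analytic&logistic&corrected&$e^{-\Omega(n)}$\\
\bottomrule
\end{tabular}
\caption{Upper bounds proved here, with all parameters except $n$ and $N$ fixed.}\label{tab}
\end{table}

\section{Kernel-Based Learning Algorithm}\label{sec:alg}

For a kernel $k$, write $H_k$ for its reproducing kernel Hilbert space and $\phi_k$ for its canonical feature map. All kernels are measurable and all these spaces are separable. Take kernels $k_x,k'_x$ on $\mathcal X$, let $\Phi(P)=\int\phi_{k'_x}\,dP$ be the mean embedding, and take a kernel $\kappa$ on $H_{k'_x}$. The usual choice is the Gaussian kernel $\kappa(a,b)=\exp(-\|a-b\|^2/2\sigma^2)$. Put
\[
\bar k((P,x),(P',x'))=\kappa(\Phi(P),\Phi(P'))\,k_x(x,x'),\qquad
\F=\{\f\in H_{\bar k}^c:\|\f\|_{2,p}\le R\},
\]
where $p\ge1$ and $\|\f\|_{2,p}=(\sum_j\|f_j\|^p)^{1/p}$.

Let $\theta_P=\phi_\kappa(\Phi(P))$. We identify $H_{\bar k}$ with the closed span of the vectors $\theta_P\otimes\phi_{k_x}(x)$ in $H_\kappa\otimes H_{k_x}$. A decision function can then be evaluated at any $z\in H_\kappa$:
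\[
\f[z,x]=\big(\ip{f_j}{z\otimes\phi_{k_x}(x)}\big)_{j\le c},\qquad\text{so that}\qquad\f(P,x)=\f[\theta_P,x].
\]

The training error represents domain $i$ by $\theta_{\widehat P_X^i}$. We represent it by a random \emph{pseudo-feature} $z_i$ with a signed weight $\xi_i$. Both are computed from $X_{i2},\dots,X_{in}$ and independent random numbers, and neither depends on $\f$. With $\ell_0(\mathbf a,y)=\ell(\mathbf a,y)-\ell(0,y)$, the \emph{corrected risk} is
\begin{equation}\label{eq:corr}
\widetilde\eps(\f)=\frac1N\sum_{i=1}^N\Big\{\ell(0,Y_{i1})+\re\big[\xi_i\,\ell_0(\f[z_i,X_{i1}],Y_{i1})\big]\Big\}.
\end{equation}
For general losses $\xi_i$ and $z_i$ are real, and they are constructed in Appendix~\ref{app:lip}. For the logistic loss they are complex, and $\ell$ is continued analytically (Appendix~\ref{app:log}). The learning algorithm minimizes $\widetilde\eps$ over $\F$.

\section{Generalization Error Analysis}\label{sec:analysis}

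The first three assumptions below are those of \citet{deshmukh19}. Let $\mathbb B$ be the closed ball of radius $B_{k'}$ in $H_{k'_x}$.
\begin{description}
\item[A I] $|\ell(\mathbf a,y)-\ell(\mathbf b,y)|\le L_\ell\|\mathbf a-\mathbf b\|_\infty$ and $\ell(0,y)\le B_Y$ for all $\mathbf a,\mathbf b,y$.
\item[A II] $k_x\le B_k^2$ and $k'_x\le B_{k'}^2$, and $\kappa\le B_\kappa^2$ on $\mathbb B\times\mathbb B$.
\item[A III] For some $\alpha\in(0,1]$, $\|\phi_\kappa(a)-\phi_\kappa(b)\|\le L_\kappa\|a-b\|^\alpha$ on $\mathbb B$.
\item[A IV] On $\mathbb B$, $\phi_\kappa(a)=\sum_{j\ge0}T_j[a,\dots,a]$, where $T_j$ is $j$-linear and $\|T_j\|\le\frac A2(2B_{k'})^{-j}$.
\end{description}
The Crammer--Singer loss $\max_{j\ne y}(1-a_y+a_j)_+$ and the logistic loss $\log\sum_je^{a_j-a_y}$ satisfy A~I with $L_\ell=2$.

The Gaussian kernel satisfies A~IV with $A=3\exp(6B_{k'}^2/\sigma^2)$. Indeed, it has the feature map
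\begin{equation}\label{eq:fock}
a\mapsto e^{-\|a\|^2/2\sigma^2}\bigoplus_{l\ge0}\frac{a^{\otimes l}}{\sigma^l\sqrt{l!}}.
\end{equation}
Expand the exponential and project onto the closed span of the features. With $x=2B_{k'}/\sigma$, Cauchy--Schwarz gives $\sum_j\|T_j\|(2B_{k'})^j\le e^{x^2/2}\sum_lx^l/\sqrt{l!}\le\sqrt2e^{3x^2/2}$. Linear and polynomial kernels also satisfy A~IV.

Throughout, $C$ is a positive universal constant that may change from line to line. For $\delta\in(0,1)$ put
\[
M=L_\ell RB_k,\qquad
\Lambda=c^{\frac12-\frac1{\max\{2,p\}}}\,\frac{\min\{\sqrt c,\,1+\log^{3/2}(\sqrt2cN)\}}{\sqrt N},\qquad
\Gamma_0=\sqrt{\frac{\log(2/\delta)}N},
\]
and let $\Gamma=\Lambda+\Gamma_0$. Up to a constant, $\Gamma$ is at most the term in $N$ of \citet{deshmukh19}.

\subsection{Main Results}

\begin{theorem}[Lipschitz losses]\label{thm:lip}
Assume A~I, A~II and A~IV. Let
\[
q=\max\{2,\min\{p,\log c\}\},\qquad\lambda=\min\Big\{n,\ \log\Big(e+\frac1{n\Gamma^2}\Big)\Big\}.
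\]
There is an estimator $\widetilde\eps$ such that, for every $\mu$, with probability at least $1-\delta$,
\[
\sup_{\f\in\F}|\widetilde\eps(\f)-\eps(\f)|\le CMA\Big(\frac q{\sqrt{n\lambda}}+\Gamma\Big)+CB_Y\Gamma_0.
\]
It has the form \eqref{eq:corr} if $\lambda\ge2000\lceil q\rceil$, and equals $\widehat\eps$ otherwise.
\end{theorem}

For $p\le2$ we have $q=2$, whatever the number of classes. If $n\Gamma^2\le N^{-\epsilon}$ for a fixed $\epsilon>0$, the first term is then $O(1/\sqrt{n\log N}+1/n)$. It is $O(1/n)$ once $N$ is large enough.

\begin{theorem}[Logistic loss]\label{thm:log}
Assume A~II and A~IV, and let $\ell$ be the logistic loss. There is an estimator of the form \eqref{eq:corr} such that, for every $\mu$, with probability at least $1-\delta$,
\[
\sup_{\f\in\F}|\widetilde\eps(\f)-\eps(\f)|\le CMA\Big(\exp\Big(-\frac n{C(1+MA)^2}\Big)+\Gamma\Big)+CB_Y\Gamma_0.
\]
In particular, the first term can be dropped when $n\ge C(1+MA)^2\log N$, for every $c$ and $p$.
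\end{theorem}

The next result sharpens \eqref{eq:old} for the training error itself. Its first part is a routine multi-class version of the argument of \citet{blanchard21}.

\begin{proposition}[Training error]\label{prop:plug}
Under A~I--A~III, with probability at least $1-\delta$,
\[
\sup_{\f\in\F}|\widehat\eps(\f)-\eps(\f)|\le ML_\kappa B_{k'}^\alpha n^{-\alpha/2}+CMB_\kappa\Gamma+CB_Y\Gamma_0.
\]
For the logistic loss under A~IV, the first term can be replaced by $CMA(1+MA)/n$.
\end{proposition}

All three bounds, with $\delta=1/2$, also hold for the expectation of the supremum. For the converse, define
\[
\mathcal E^*(n,N)=\inf_{\check\eps}\sup_\mu\E\sup_{\f\in\F}|\check\eps(\f)-\eps(\f)|,
\]
where $\check\eps$ ranges over all estimators, randomized or not.

\begin{theorem}[Lower bounds]\label{thm:low}
There are a space $\mathcal X$ and Gaussian kernels $k_x=k_x'$ and $\kappa$, with $\sigma=1$, such that (a) and (b) hold for all $n,N,p,R$.
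\begin{enumerate}
\item[(a)] For the Crammer--Singer loss and $c\ge3$,
\[
\mathcal E^*(n,N)\ge\frac RC\Big(\frac1{\sqrt{n\log(e+N/n)}}+\frac1n+\frac1{\sqrt N}\Big).
\]
Moreover, $\E\widehat\eps(\f)-\eps(\f)\ge R/(C\sqrt n)$ for some $\mu$ and some $\f\in\F$.
\item[(b)] For the logistic loss and $c=2$, $\mathcal E^*(n,N)\ge e^{-C_Rn}$, where $C_R$ depends only on $R$.
\item[(c)] For each $n$ and $\alpha\in(0,1]$ there are other kernels, satisfying A~II and A~III with $B_k=B_{k'}=B_\kappa=L_\kappa=1$, for which the Crammer--Singer loss has $\mathcal E^*(n,N)\ge Rn^{-\alpha/2}/4$ for all $N,c,p,R$.
\end{enumerate}
\end{theorem}

For fixed $c$ and $\delta$ we have $\Gamma\asymp N^{-1/2}$, so the upper and lower bounds meet.

\begin{corollary}
Fix $p$, $R$ and the Gaussian kernels of Theorem~\ref{thm:low}. For the Crammer--Singer loss and fixed $c\ge3$, uniformly in $n$ and $N$,
\[
\mathcal E^*(n,N)\asymp\frac1{\sqrt{n\log(e+N/n)}}+\frac1n+\frac1{\sqrt N}.
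\]
For the logistic loss with $c=2$, a per-domain sample size of order $\log N$ is necessary and sufficient for $\mathcal E^*(n,N)=O(N^{-1/2})$.
\end{corollary}

The usual argument for empirical risk minimization gives a learning guarantee.

\begin{corollary}
In Theorem~\ref{thm:lip} or~\ref{thm:log}, let $\widetilde\f$ minimize $\widetilde\eps$ over $\F$. With probability at least $1-\delta$, $\eps(\widetilde\f)-\inf_{\F}\eps$ is at most twice the stated bound.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:lip} departs from the setting of \eqref{eq:old} in two ways: it corrects the training error, and it asks more of $\kappa$. By Theorem~\ref{thm:low}(a) and (c), neither change can simply be omitted. Under A~I--A~III alone, the term $n^{-\alpha/2}$ of Proposition~\ref{prop:plug} is optimal among all estimators.
\end{remark}

\subsection{Sketch of Proof}

We split the error into bias and fluctuation:
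\begin{equation}\label{eq:split}
\sup_{\f}|\widetilde\eps(\f)-\eps(\f)|\le\sup_\f|\E\widetilde\eps(\f)-\eps(\f)|+\sup_\f|\widetilde\eps(\f)-\E\widetilde\eps(\f)|=:(I)+(II).
\end{equation}
For vectors $W=(w_1,\dots,w_c)$ in a Hilbert space, write $Wz=(\ip{w_j}z)_{j\le c}$. Term $(II)$ is handled by the following known bound.

\begin{lemma}[\citealp{lei19,maurer16}]\label{lem:rad}
Let $v_1,\dots,v_N$ be vectors of norm at most $\varrho$ in a Hilbert space, and let $g_1,\dots,g_N:\R^c\to\R$ be $L$-Lipschitz for $\|\cdot\|_\infty$. For independent uniform signs $\epsilon_i$,
\[
\E\sup_{\|W\|_{2,p}\le R}\frac1N\sum_i\epsilon_ig_i(Wv_i)\le CLR\varrho\Lambda.
\]
\end{lemma}

The logarithmic alternative in $\Lambda$ is Theorem~5 with Proposition~7 of \citet{lei19}, in the form quoted by \citet{deshmukh19}, with the index $i$ as label. The other follows from Maurer's inequality and $\|W\|_{2,2}\le c^{1/2-1/\max\{2,p\}}\|W\|_{2,p}$.

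For term $(I)$, assumption A~IV lets us convert $n$ points from $P$ into order $n$ independent bounded vectors with mean $\theta_P$. The main step is then the following statement, which involves neither the dimension of the space nor $c$.

\begin{lemma}[Deconvolution]\label{lem:dec}
Let $r\ge2$ and $m$ be integers, and let $5r\le t\le m$. There is a randomized procedure that reads $m+\mathrm{Poisson}(2m)$ vectors from the unit ball of a separable real Hilbert space $H$, their number being independent of their values, and returns $(\xi,z)\in\R\times H$ with $|\xi|\le9e^{44t}$ and $\|z\|\le3$. If the vectors are i.i.d.\ with mean $\theta$, then
\[
|\E[\xi g(Wz)]-g(W\theta)|\le\frac{Cr}{\sqrt{mt}}\|W\|_{2,2r}
\]
for every $c$, every $W\in H^c$, and every $g$ that is $1$-Lipschitz for $\|\cdot\|_\infty$ with $g(0)=0$.
\end{lemma}

Thus the bias can be divided by $\sqrt t$ at the price of multiplying the fluctuation by $e^{O(t)}$. Taking $t$ proportional to $\lambda$ gives Theorem~\ref{thm:lip}.

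To prove the lemma, we use $m$ pilot vectors to reduce to a finite-dimensional subspace. There we estimate the wave $\omega\mapsto\exp(\ii\sqrt{mt}\,\ip\omega\theta)$ twice, independently. We multiply each estimate by a window and take Fourier transforms. The product of one transform with the conjugate of the other gives a signed density. Its expectation is nearly a probability density centered at $\theta$, of width about $1/\sqrt{mt}$ in every direction. The pseudo-feature is sampled from this signed density. The wave is estimated by the next lemma.

\begin{lemma}[Phase estimation]\label{lem:phase}
Let $1\le t\le m$, $\Omega=\sqrt{mt}$ and $K\ge1$. Let $y,y_1,y_2,\dots$ be i.i.d.\ in $[-K,K]$, and let $\nu\sim\mathrm{Poisson}(m)$ be independent of them. There is a complex statistic $U=U(y_1,\dots,y_\nu)$, not depending on the law of $y$, with $|U|\le3e^{22t}$ and $|\E U|\le3$. If $\E y^2\le2$, then also
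\[
|\E U-e^{\ii\Omega\E y}|\le9K^2e^{-\Omega/(9K^2)}.
\]
\end{lemma}

The bound $|\E U|\le3$ needs no variance condition. This prevents the rare frequencies $\omega$ with large variance from contributing a bias of size $e^{O(t)}$.

\section{Conclusion and Future Work}

With analytic kernels, the multi-class DG risk can be estimated more accurately than any single training distribution can. We found the optimal order in $n$ and $N$ for the Crammer--Singer loss, and showed that logarithmically many examples per domain suffice for the logistic loss.

The results are statistical. Signed weights make \eqref{eq:corr} nonconvex, and we give no efficient way to minimize it. The constants are not optimized, and $A$ grows quickly as the bandwidth $\sigma$ shrinks. We do not know whether the factor $q$ is needed for large $p$. Finally, our lower bounds concern uniform estimation of the risk, which is the quantity in \eqref{eq:old}. We have not proved matching bounds for the excess risk of arbitrary learners.

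\appendix

\section{Control of Term II and Proof of Proposition~\ref{prop:plug}}\label{app:II}

\subsection{Control of term II}

Suppose that $\xi_i,z_i$ are real, with $|\xi_i|\le\Xi$ and $\|z_i\|\le\varrho$. The summands of \eqref{eq:corr} are i.i.d. The average of the terms $\ell(0,Y_{i1})$ is controlled by Hoeffding's inequality. The remaining terms are bounded by $M\Xi\varrho$ and vanish at $\f=0$. Symmetrize, and apply Lemma~\ref{lem:rad} with $g_i=\pm\xi_i\ell_0(\cdot,Y_{i1})$ and $v_i=z_i\otimes\phi_{k_x}(X_{i1})$. Their expected uniform deviation is at most $CM\Xi\varrho\Lambda$. By McDiarmid's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:II}
(II)\le CM\Xi\varrho\,\Gamma+CB_Y\Gamma_0.
\end{equation}
The same bound with $\delta=1/2$ holds for $\E(II)$.

This argument uses no independence within a domain. The $i$th summand of $\widehat\eps$ is the expectation, over a uniform index $j$, of a summand of the same form with $\xi_i=1$, $z_i=\theta_{\widehat P^i_X}$ and the pair $(X_{ij},Y_{ij})$. By Jensen's inequality, this averaging does not increase the expected supremum. Hence \eqref{eq:II} holds for $\widehat\eps$ with $\Xi=1$ and $\varrho=B_\kappa$.

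\subsection{Control of term I for the training error}

For fixed $\f\in\F$ and $x$, we can write
\begin{equation}\label{eq:W}
\f[z,x]=Wz,\qquad\text{with }W\in H_\kappa^c\text{ and }\|W\|_{2,p}\le RB_k.
\end{equation}
Therefore $(I)\le ML_\kappa\E\|\Phi(\widehat P_X^1)-\Phi(P_X^1)\|^\alpha\le ML_\kappa(B_{k'}^2/n)^{\alpha/2}$. This proves the first claim.

Summing the series in A~IV shows that, on $\mathbb B$,
\begin{equation}\label{eq:der}
\|\phi_\kappa\|\le A,\qquad\|\phi_\kappa'\|\le A/B_{k'},\qquad\|\phi_\kappa''\|\le2A/B_{k'}^2.
\end{equation}
The second derivative of the logistic loss in a direction $\mathbf v$ is a variance of the entries of $\mathbf v$, so it is at most $\|\mathbf v\|_\infty^2$. Thus $a\mapsto\ell(W\phi_\kappa(a),y)$ has first derivative at most $MA/B_{k'}$ and second derivative at most $2MA(1+MA)/B_{k'}^2$. Given $(P^1,X_{1j},Y_{1j})$, the vector $\Phi(\widehat P^1_X)-\Phi(P^1_X)$ has mean of norm at most $2B_{k'}/n$ and second moment at most $4B_{k'}^2/n$. Taylor's formula gives the second claim.\qed

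\section{Proof of Theorem~\ref{thm:lip}}\label{app:lip}

We use the following inequality of \citet{pinelis94}. If $V_1,\dots,V_m$ are i.i.d.\ in the unit ball of a Hilbert space, then
\begin{equation}\label{eq:pin}
\Pr\Big(\Big\|\frac1m\sum_jV_j-\E V_1\Big\|>x\Big)\le2e^{-mx^2/8}.
\end{equation}

\subsection{Unbiased features}\label{app:feat}

Suppose first that an unlimited stream of independent points from a marginal $P$ is available. Draw $J\ge0$ with $\Pr(J=j)=2^{-j-1}$, read $J$ new points, and set
\[
Z=2^{J+1}A^{-1}\,T_J[\phi_{k'_x}(X_1),\dots,\phi_{k'_x}(X_J)].
\]
By A~IV and independence, $\|Z\|\le1$ and $\E Z=\theta_P/A$. Repetition gives i.i.d.\ copies of $Z$.

Let $m=\lfloor n/10\rfloor$. Suppose we request $m+\mathrm{Poisson}(2m)$ copies, or at most $3m$ copies, and let $S$ be the number of points read. Since $\E(4/3)^J=3/2$, in either case $\E(4/3)^S\le(3e/2)^m$. Hence
\begin{equation}\label{eq:over}
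\Pr(S\ge n)\le(3/4)^n(3e/2)^{n/10}\le e^{-n/7}.
\end{equation}
In domain $i$ we use the stream $X_{i2},\dots,X_{in}$, and we output $(\xi_i,z_i)=(0,0)$ if it runs out. This agrees with the unlimited procedure outside an event of probability at most $e^{-n/7}$.

\subsection{Proof of Lemma~\ref{lem:phase}}

Let $\beta=\sqrt{t/m}\le1$, so that $m\beta=\Omega$ and $\Omega\beta=t$. For complex $s$, write $a=1-s$ and define
\[
G(s)=\prod_{j=1}^\nu\Big(1+\frac{\ii\beta y_j}{1-\ii ay_j}\Big),\qquad
\Psi(s)=\exp\Big(\Omega\,\E\frac{\ii y}{1-\ii ay}\Big).
\]
For real $y$ we have
\begin{equation}\label{eq:mob}
|1-\ii ay|^2=(1+y\im a)^2+y^2(\re a)^2,\qquad
\re\frac{\ii y}{1-\ii ay}=-\frac{y^2\re a}{|1-\ii ay|^2}.
\end{equation}
So $\Psi$ is holomorphic with $|\Psi|\le1$ where $\re a>0$, and in particular on $|s|<1$. The $j$th factor of $G$ equals $(1-\ii(a-\beta)y_j)/(1-\ii ay_j)$. By \eqref{eq:mob} its modulus is at most one when $\re a\ge\beta/2$. Thus $|G|\le1$ on $|s|\le1-\beta/2$, and there $\E G=\Psi$ by the Poisson generating function.

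Let $J=\lceil10\Omega\rceil\le11\Omega$. Let $\mathcal V$ be the de la Vall\'ee-Poussin operator, which multiplies the $j$th Taylor coefficient at $0$ by $\min\{1,(2-j/J)_+\}$. It is twice one Fej\'er mean minus another. It therefore increases the maximum modulus on a disk centered at $0$ by a factor of at most $3$. Set
\[
U=(\mathcal VG)(1).
\]
The polynomial $\mathcal VG$ has degree at most $2J$ and is bounded by $3$ on $|s|=1-\beta/2$. The maximum principle for $s^{-2J}(\mathcal VG)(s)$ outside this circle gives
\[
|U|\le3(1-\beta/2)^{-2J}\le3e^{2J\beta}\le3e^{22t}.
\]
By Cauchy's formula, $\E U=(\mathcal V\Psi)(1)$. Letting the radius tend to one gives $|\E U|\le3$.

Now assume $\E y^2\le2$. Define $\epsilon>0$ by $(1+\epsilon)^2=1+1/(4K^2)$, so that $1/(9K^2)\le\epsilon\le1/8$. Suppose $|s|\le1+\epsilon$ and $\re a\le0$. Then $\re a\ge-\epsilon$ and $|a|^2=|s|^2-1+2\re a\le1/(4K^2)$, so $|1-\ii ay|\ge1/2$. Hence $\Psi$ is holomorphic near the disk $|s|\le1+\epsilon$, and \eqref{eq:mob} bounds it there by $e^{8\Omega\epsilon}$. Cauchy's estimates and $\log(1+\epsilon)\ge0.9\epsilon$ give
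\[
|(\mathcal V\Psi)(1)-\Psi(1)|\le e^{8\Omega\epsilon}\sum_{j>J}(1+\epsilon)^{-j}\le\epsilon^{-1}e^{-\Omega\epsilon}.
\]
Since $\Psi(1)=e^{\ii\Omega\E y}$, the lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:dec}}

Put $\Omega=\sqrt{mt}$ and $K=m^{1/8}$. Call $Z_1,\dots,Z_m$ the pilot, and let $Z$ denote a further independent copy.

\paragraph{Step 1: reduction to a subspace.}
Let $\Pi_j$ be the orthogonal projection onto the span of $Z_1,\dots,Z_j$, with $\Pi_0=0$. Define
\[
D=\frac1m\sum_{j=1}^m\Pi_{j-1},\qquad b=\frac1m\sum_{j=1}^m(I-\Pi_{j-1})Z_j,\qquad\eta_0=b+D\theta-\theta.
\]
Then $\|D\|\le1$ and $\|b\|\le1$. For a unit vector $w$, let $d_j=\frac12\ip w{(I-\Pi_{j-1})Z_j}$. The vectors $(I-\Pi_{j-1})Z_j$ are orthogonal and have norm at most one, so $\sum_jd_j^2\le1/4$. Write $\E_{j-1}$ for expectation given $Z_1,\dots,Z_{j-1}$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, we have $\E_{j-1}\exp(d_j-d_j^2-\E_{j-1}d_j)\le1$. Also $\sum_j(d_j-\E_{j-1}d_j)=\frac m2\ip w{\eta_0}$. Hence $\E\exp(\frac m2\ip w{\eta_0})\le e^{1/4}$. Applying this to $\pm w$ yields
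\begin{equation}\label{eq:eta0}
\|\ip w{\eta_0}\|_{L^{2r}}\le Cr/m.
\end{equation}

It remains to locate $D\theta$. Let $V$ be the span of the pilot, or any fixed line if that span is zero, and let $d=\dim V\le m$. The operator $D$ is self-adjoint with range in $V$. Put $\Sigma=\E Z\otimes Z$ and $\widehat\Sigma=\frac1m\sum_{j\le m}Z_j\otimes Z_j$. Identify $V$ with $\R^d$ through an orthonormal basis that diagonalizes $D\widehat\Sigma D$.

\paragraph{Step 2: the window.}
Let $\psi_1(x)$ be proportional to $\cos^r(\pi x/2)\one\{|x|\le1\}$ with $\|\psi_1\|_2=1$, and let $\psi(\omega)=\prod_{l\le d}\psi_1(\omega_l)$. We use the unitary transform
\[
\widehat F(v)=(\Omega/2\pi)^{d/2}\int F(\omega)e^{-\ii\Omega\ip\omega v}\,d\omega.
\]
Given the pilot, let $\eta\in V$ have density $|\widehat\psi|^2$. Its coordinates are independent and symmetric. The function $\psi_1$ has $r$ weak derivatives in $L^2(\R)$. On $[-1,1]$ it is proportional to $\sum_j\binom rje^{\ii(2j-r)\pi x/2}$, a sum of orthogonal terms. With $h=\pi/(2\Omega)$, Plancherel's theorem gives, for integers $s\le r$,
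\[
\E\eta_l^{2s}=h^{2s}\binom{2r}r^{-1}\sum_{j=0}^r\binom rj^2(2j-r)^{2s}\le(h^2r)^s(2s-1)!!.
\]
For the inequality, note that the normalized sum is the $2s$th moment of the total of $r$ draws without replacement from $r$ plus signs and $r$ minus signs. Drawing with replacement can only increase the mean of a convex function of the total \citep[Theorem~4]{hoeffding63}. The even moments of a sum of independent signs are at most the corresponding Gaussian moments.

Expanding the power and using $(2r-1)!!\le r^r$, we obtain for every unit vector $w\in H$
\begin{equation}\label{eq:eta}
\|\ip w\eta\|_{L^{2r}}\le hr.
\end{equation}
As $t\ge5r$, we have $\E\|\eta\|^2\le mh^2r\le1/2$ and $\operatorname{Var}\|\eta\|^2\le3mh^4r^2\le3/(4m)$, conditionally on the pilot. By Chebyshev's inequality,
\begin{equation}\label{eq:norm}
\Pr(\|\eta\|>1)\le3/m.
\end{equation}

\paragraph{Step 3: estimating the wave.}
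Read $\mathrm{Poisson}(m)$ new vectors $Z_j'$. For each $\omega$, let $U(\omega)$ be the statistic of Lemma~\ref{lem:phase} applied to the numbers $\ip\omega{DZ'_j}$ clipped to $[-K,K]$. Put $u(\omega)=\E[U(\omega)\mid\text{pilot}]$ and $u_0(\omega)=e^{\ii\Omega\ip\omega{D\theta}}$. We claim that
\begin{equation}\label{eq:wave}
\E\|(u-u_0)\psi\|_2^2\le C/m^2.
\end{equation}
The left side is $\E|u(\omega)-u_0(\omega)|^2$, where $\omega$ has density $\psi^2$ given the pilot. The coordinates of $\omega$ are then independent, symmetric and bounded by one.

Let $S$ be the matrix of $D\Sigma D$ on $V$, so that $\E_Z\ip\omega{DZ}^2=\omega^\top S\omega$. Its diagonal contributes at most $\operatorname{tr}S\le1$. By the choice of basis, its off-diagonal part has Hilbert--Schmidt norm at most $\|\Sigma-\widehat\Sigma\|_{\rm HS}$. Given the pilot and the $|\omega_l|$, the sum $Q=\sum_{l\ne l'}S_{ll'}\omega_l\omega_{l'}$ is a quadratic polynomial in independent signs, with $\E Q^2\le2\|\Sigma-\widehat\Sigma\|_{\rm HS}^2$. For such polynomials $\E Q^4\le81(\E Q^2)^2$ \citep{bonami70}. Applying \eqref{eq:pin} to the operators $Z_j\otimes Z_j$, we get
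\[
\Pr(\omega^\top S\omega>2)\le\Pr(Q>1)\le324\,\E\|\Sigma-\widehat\Sigma\|_{\rm HS}^4\le C/m^2.
\]
On this event we use $|u-u_0|\le4$. Off it, Lemma~\ref{lem:phase} gives
\[
|u(\omega)-u_0(\omega)|\le9K^2e^{-\Omega/(9K^2)}+\Omega\,\E_Z\big(|\ip\omega{DZ}|-K\big)_+.
\]
The first term is at most $C/m$, because $\Omega\ge\sqrt m$. For fixed $DZ$, Hoeffding's inequality gives $\Pr_\omega(|\ip\omega{DZ}|>x)\le2e^{-x^2/2}$. So the second term has mean square at most $4m^2e^{-K^2/2}\le C/m^2$. This proves \eqref{eq:wave}.

\paragraph{Step 4: the output.}
Carry out Step~3 twice, with the same pilot and independent new vectors, to obtain $U_1$ and $U_2$. Let
\[
F=\re\Big(\widehat{U_1\psi}\;\overline{\widehat{U_2\psi}}\Big).
\]
Then $\|F\|_1\le9e^{44t}$ by Cauchy--Schwarz and Plancherel, and $\E[F\mid\text{pilot}]=|\widehat{u\psi}|^2$ by independence. Draw $v$ from the density $|F|/\|F\|_1$ and return
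\[
\xi=\|F\|_1\operatorname{sign}F(v),\qquad z=b+v.
\]
If $F=0$ or $\|v\|>2$, return $(0,0)$ instead. The bounds on $|\xi|$ and $\|z\|$ hold, and
\[
\E[\xi g(Wz)]=\E\int_{\|v\|\le2}g(W(b+v))\,|\widehat{u\psi}(v)|^2\,dv.
\]
On this region $|g(W(b+v))|\le3\|W\|_{2,2r}$. Since $|u|\le3$ and $|u_0|=1$,
\[
\big\||\widehat{u\psi}|^2-|\widehat{u_0\psi}|^2\big\|_1\le4\|(u-u_0)\psi\|_2.
\]
By \eqref{eq:wave}, replacing $u$ by $u_0$ therefore changes the expectation by at most $C\|W\|_{2,2r}/m$. Now $|\widehat{u_0\psi}|^2$ is the density of $D\theta+\eta$, and $b+D\theta=\theta+\eta_0$. After the replacement the expectation is
\[
\E\big[g(W(\theta+\eta_0+\eta))\,\one\{\|D\theta+\eta\|\le2\}\big].
\]
This differs from $g(W\theta)$ by at most $\E\|W(\eta_0+\eta)\|_\infty+\|W\|_{2,2r}\Pr(\|\eta\|>1)$. By \eqref{eq:eta0} and \eqref{eq:eta},
\[
\E\|W(\eta_0+\eta)\|_\infty\le\Big(\sum_j\E\ip{w_j}{\eta_0+\eta}^{2r}\Big)^{1/(2r)}\le\Big(\frac{Cr}m+hr\Big)\|W\|_{2,2r}.
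\]
Together with \eqref{eq:norm} and $t\le m$, this proves the lemma.\qed

\subsection{Combination of bounds}

Let $r=\lceil q\rceil$ and $t=\lambda/400$. If $t<5r$, then $n^{-1/2}\le Cq/\sqrt{n\lambda}$. By \eqref{eq:der}, Proposition~\ref{prop:plug} applies with $\alpha=1$ and $B_\kappa=L_\kappa B_{k'}=A$, and it gives the theorem.

Otherwise $n\ge\lambda\ge4000$, so $m=\lfloor n/10\rfloor\ge n/11\ge t$. In each domain, apply Lemma~\ref{lem:dec} to the vectors of Section~\ref{app:feat} and set $(\xi_i,z_i)=(\xi,Az)$. Given $P^i$, this pair is independent of $(X_{i1},Y_{i1})$.

Condition on $(P^i,X_{i1},Y_{i1})$ and take $W$ from \eqref{eq:W}. Either $2r\ge p$, or $2r\ge\log c$ and so $c^{1/(2r)}\le e$. In both cases $\|W\|_{2,2r}\le eRB_k$. Lemma~\ref{lem:dec}, applied to $AW$ and $g=\ell_0(\cdot,Y_{i1})/L_\ell$, and \eqref{eq:over} give
\[
(I)\le CMA\Big(\frac r{\sqrt{mt}}+e^{44t-n/7}\Big)\le\frac{CMAq}{\sqrt{n\lambda}},
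\]
where we used $44t=0.11\lambda\le0.11n$.

By \eqref{eq:II}, $(II)\le CMAe^{0.11\lambda}\Gamma+CB_Y\Gamma_0$. Put $x=1/(n\Gamma^2)$, which exceeds one in the present case. Then
\[
e^{0.11\lambda}\Gamma\le\frac{(e+x)^{0.11}}{\sqrt{nx}}\le\frac C{\sqrt{n\log(e+x)}}\le\frac C{\sqrt{n\lambda}}.
\]
Substituting in \eqref{eq:split} finishes the proof.\qed

\section{Proof of Theorem~\ref{thm:log}}\label{app:log}

The logistic loss $\log\sum_je^{a_j}-a_y$ is holomorphic where $\|\im\mathbf a\|_\infty<\pi/2$. If $\|\im\mathbf a\|_\infty\le1$, then $|\sum_je^{a_j}|\ge\cos(1)\sum_j|e^{a_j}|$. On this convex set the loss is therefore $3$-Lipschitz for $\|\cdot\|_\infty$.

Let $m=\lfloor n/10\rfloor$, $\tau=1/(1+MA)$ and $j_0=\lfloor m\tau^2/576\rfloor$. If $j_0=0$, then $n\tau^2\le C$, and the choice $(\xi_i,z_i)=(0,0)$ proves the theorem. Assume $j_0\ge1$.

\subsection{The pseudo-features}

We use the vectors of Section~\ref{app:feat}, whose mean is $\theta=\theta_P/A$. Let $b$ be the average of $m$ of them. Draw a new variable $J$ with $\Pr(J=j)=2^{-j-1}$. Return $(\xi,z)=(2,b)$ if $J=0$, and $(0,0)$ if $J>j_0$.

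If $J=j\in[1,j_0]$, let $b_1,\dots,b_j$ be the averages of $j$ new blocks of $\lceil m/j\rceil$ vectors each, and put $\bar v_j=\frac1j\sum_l\|b_l-b\|$. Return $(0,0)$ if $\bar v_j>\tau/6$. Otherwise draw $\zeta_1,\dots,\zeta_j$ independently and uniformly from the complex unit circle, and return
\[
\xi=2^{j+1}\frac{(j/6)^j}{j!}\prod_l\overline{\zeta_l},\qquad z=b+\frac6j\sum_l\zeta_l(b_l-b).
\]
At most $3m$ vectors are used. In all cases $|\xi|\le2$, $\|z\|\le2$ and $\|\im z\|\le\tau$. Set $(\xi_i,z_i)=(\xi,Az)$. Then $\|\im\f[z_i,x]\|_\infty\le1$ for all $\f\in\F$, so \eqref{eq:corr} is well defined.

\subsection{Control of term I}

Condition on $(P^i,X_{i1},Y_{i1})$ and let $g(z)=\ell_0(AWz,Y_{i1})$, with $W$ from \eqref{eq:W}. This function is holomorphic near the complex ball $\|z-b\|\le\tau$, where $|g|\le3MA$. If $\sum_l\|v_l\|\le\tau$, Cauchy's formula on the polydisk gives
\begin{equation}\label{eq:cauchy}
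\E_\zeta\Big[g\Big(b+\sum_{l\le j}\zeta_lv_l\Big)\prod_{l\le j}\overline{\zeta_l}\Big]=g^{(j)}(b)[v_1,\dots,v_j].
\end{equation}
Taking $\|v_l\|=\tau/j$ shows that the multilinear form $g^{(j)}(b)/j!$ has norm at most $3MA(e/\tau)^j$. For the unlimited stream, \eqref{eq:cauchy} also gives
\[
\E[\xi g(z)\mid b]=g(b)+\sum_{j=1}^{j_0}\frac1{j!}\E\Big[g^{(j)}(b)[b_1-b,\dots,b_j-b]\,\one\{\bar v_j\le\tau/6\}\Bigm|b\Big].
\]
Fix $b$ with $\|b-\theta\|\le\tau/24$. Without the indicators, independence of the blocks makes the right side the Taylor polynomial of $g$ about $b$, evaluated at $\theta$. This is within $3MA\sum_{j>j_0}(e/24)^j\le CMAe^{-j_0}$ of $g(\theta)$.

By the arithmetic--geometric mean inequality and $ex\le e^x$, removing the $j$th indicator costs at most $3MA\,\E[e^{j\bar v_j/\tau}\one\{\bar v_j>\tau/6\}]$. We have $\E\bar v_j\le\tau/24+\sqrt{j/m}\le\tau/12$. The bounded differences inequality gives $\E e^{s(\bar v_j-\E\bar v_j)}\le e^{s^2/(2m)}$. With $s=m\tau/12\ge j/\tau$,
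\[
\E\big[e^{j\bar v_j/\tau}\one\{\bar v_j>\tau/6\}\big]\le e^{j/6}\,\E e^{s(\bar v_j-\tau/6)}\le e^{j/6-m\tau^2/288}\le e^{j/6-2j_0}.
\]
These costs sum to at most $CMAe^{-j_0}$.

By \eqref{eq:pin}, $\|b-\theta\|>\tau/24$ has probability at most $2e^{-m\tau^2/C}$. By \eqref{eq:over}, the stream runs out with probability at most $e^{-n/7}$. Since $|\xi g(z)|$ and $|g(\theta)|$ never exceed $CMA$, we conclude that $(I)\le CMAe^{-n\tau^2/C}$.

\subsection{Control of term II}

Consider $(\mathbf a,\mathbf b)\mapsto\re[\xi_i\ell_0(\mathbf a+\ii\mathbf b,Y_{i1})]$, with the entries of $\mathbf b$ clipped to $[-1,1]$. This function is $C$-Lipschitz on $(\R^{2c},\|\cdot\|_\infty)$. The real and imaginary parts of $\f[z_i,x]$ are the inner products of the $2c$ vectors $(f_j,0)$ and $(0,f_j)$ with $(\re z_i\otimes\phi_{k_x}(x),\,\im z_i\otimes\phi_{k_x}(x))$. The argument of Appendix~\ref{app:II} therefore applies with $2c$ and $2R$ in place of $c$ and $R$. It gives \eqref{eq:II} with $\Xi=2$ and $\varrho=2A$, and the theorem follows.\qed

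\section{Proof of Theorem~\ref{thm:low}}

\subsection{A family of domains}

Let $\mathcal X=\mathbb N\times\{0,1,2\}$. We write its points as $(g,a)$ and call $g$ the group. Take
\[
k_x((g,a),(g',a'))=k'_x((g,a),(g',a'))=\tfrac14(1+\one\{g=g'\})(1+\one\{a=a'\}).
\]
This is the Gaussian kernel $2^{-\|x-x'\|^2/2}$ when $(g,a)$ is embedded as $e_g+e'_a$, for an orthonormal system $\{e_g,e'_a\}$. Expanding the product shows that the constant $1$ has norm at most $2$, and that a function of $g$ alone or of $a$ alone has norm at most twice its $\ell_2$ norm. In particular $u(g,a)=\sin(2\pi a/3)$ has norm at most $\sqrt6$.

Fix $\rho\in[0,1]$. The domain $P_{g,\vartheta}$ has label $Y=1$ and gives the point $(g,a)$ probability $\frac13(1+\rho\cos(\vartheta-2\pi a/3))$. Direct calculation gives
\[
\int u\,dP_{g,\vartheta}=\frac\rho2\sin\vartheta,\qquad\|\Phi(P_{g,\vartheta})\|^2=\frac23+\frac{\rho^2}{12}.
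\]
By \eqref{eq:fock}, the functions $F_0(P)=e^{-\|\Phi(P)\|^2/2}$ and $F_1(P)=2F_0(P)\int u\,dP$ have $H_\kappa$-norms at most $1$ and $2\sqrt6$. On our family $F_0$ equals a constant $\gamma\ge1/2$. For a finite set $T$ of groups with $\rho^2|T|\le1$, define
\[
h_T(P,(g,a))=F_1(P)+\rho F_0(P)\one\{g\in T\}.
\]
Then $\|h_T\|\le4\sqrt6+2\le12$. On the domain $P_{g,\vartheta}$ it takes the value $\gamma\rho(\sin\vartheta+\one\{g\in T\})$.

\subsection{Proof of part (a)}

The function $\f_T=\frac R{24}(0,h_T,-h_T,0,\dots,0)$ lies in $\F$. Its loss at the label $1$ is $1+R|h_T|/24$. Set
\[
K=\min\{n,\lceil\log_2(e+N/n)\rceil\},\qquad\rho^2=\frac K{4n},\qquad G=\lfloor\rho^{-2}\rfloor\ge\frac{3n}K.
\]

\paragraph{Two priors.}
Let $\mathrm{Fej}(x)=\sum_{|j|<K}(1-|j|/K)e^{\ii jx}\ge0$ be the Fej\'er kernel. On $[0,2\pi]$ define $\pi_\pm(\vartheta)=\frac1{2\pi}\mathrm{Fej}(2\vartheta)(1\mp\cos4K\vartheta)$. Then
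\[
\pi_+(\vartheta)-\pi_-(\vartheta)=-\frac1\pi\sum_{|j|<K}\Big(1-\frac{|j|}K\Big)\cos(2(2K+j)\vartheta).
\]
So both are probability densities, and they give the same integral to every trigonometric polynomial of degree at most $2K$. Since $\int_0^{2\pi}|\sin\vartheta|\cos(2l\vartheta)\,d\vartheta=-4/(4l^2-1)$,
\[
\Delta:=\frac{R\gamma\rho}{24}\int|\sin\vartheta|\,(\pi_+-\pi_-)\,d\vartheta\ge\frac{R\gamma\rho}{24}\cdot\frac1{9\pi K}\ge\frac R{C\sqrt{nK}}.
\]

\paragraph{The priors are hard to distinguish.}
Relative to the uniform law, a sample $a_1,\dots,a_n$ from $P_{g,\vartheta}$ has density
\[
\sum_{S\subseteq\{1,\dots,n\}}\ \prod_{j\in S}\rho\cos(\vartheta-2\pi a_j/3).
\]
Terms with $|S|\le2K$ have the same average under both priors. For each $\vartheta$ the terms are orthogonal, with squared norms $(\rho^2/2)^{|S|}$. The total variation distance between the two mixtures is therefore at most
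\[
\Big(\sum_{j>2K}\binom nj\Big(\frac{\rho^2}2\Big)^j\Big)^{1/2}\le\Big(\sum_{j>2K}\Big(\frac e{16}\Big)^j\Big)^{1/2}\le4^{-K}.
\]
It is zero if $K=n$.

\paragraph{Many groups.}
For $s\in\{\pm1\}^G$, let $\mu_s$ choose $g$ uniformly from $\{1,\dots,G\}$ and then $\vartheta$ from $\pi_{s_g}$. Flipping one sign changes the law of the whole training set by at most $1/3$ in total variation. Indeed, the change is zero if $K=n$, and otherwise at most $N4^{-K}/G\le N2^{-K}/(3n)\le1/3$. Every estimate $\hat s$ thus errs in each coordinate with probability at least $1/3$ when $s$ is uniform. Its Hamming distance from $s$ satisfies $\E d_H(\hat s,s)\ge G/3$.

For $g\in T$, the value $|h_T|=\gamma\rho(1+\sin\vartheta)$ has the same mean under both priors. Writing $\eps_s$ for the risk under $\mu_s$, we obtain
\[
\max_{T\subseteq\{1,\dots,G\}}|\eps_s(\f_T)-\eps_{s'}(\f_T)|=\max_T\frac\Delta G\Big|\sum_{g\le G,\ g\notin T}\frac{s_g-s'_g}2\Big|\ge\frac\Delta{2G}d_H(s,s').
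\]
Given $\check\eps$, let $\hat s$ minimize $\max_T|\check\eps(\f_T)-\eps_{\hat s}(\f_T)|$. By the triangle inequality, the uniform error of $\check\eps$ is at least $\Delta d_H(\hat s,s)/(4G)$. Hence $\mathcal E^*\ge\Delta/12$, which gives the first two terms.

\paragraph{The remaining claims.}
Take $\rho=0$. Consider two domains with the same marginal $P_{1,0}$ and with constant labels $1$ and $2$. The losses of $(RF_0/2,0,\dots,0)\in\F$ on them differ by at least $R/4$. Give the first domain probability $\frac12+\frac1{8\sqrt N}$ or $\frac12-\frac1{8\sqrt N}$. By Pinsker's inequality, the two laws of the training set are within $1/2$ in total variation. The two risks differ by at least $R/(16\sqrt N)$, so $\mathcal E^*\ge R/(C\sqrt N)$.

Finally, let $\mu$ be the point mass at $P_{1,0}$, still with $\rho=0$. Then $\eps(\f_\emptyset)=1$, whereas
\[
\E\widehat\eps(\f_\emptyset)-1\ge\frac{Re^{-1/2}}{12}\,\E\Big|\frac1n\sum_ju(X_{1j})\Big|\ge\frac R{C\sqrt n}.
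\]
The last step uses $\E|S|\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}$.

\subsection{Proof of part (b)}

Take $\rho=1$, a single group, and the priors $(1\mp\cos2n\vartheta)/(2\pi)$. The law of a sample of size $n$ is a trigonometric polynomial of degree at most $n$ in $\vartheta$. So the training data have the same law under both priors.

The loss of $\frac R{24}(h_\emptyset,-h_\emptyset)\in\F$ is $\log2-v+\log\cosh v$, where $v=(R\gamma/24)\sin\vartheta$. Recall that $\cosh v=\prod_{l\ge1}(1+v^2/(\pi(l-\frac12))^2)$. Define $w_l\in(0,1)$ by
\[
\frac{4w_l}{(1-w_l)^2}=\Big(\frac{R\gamma}{24\pi(l-\frac12)}\Big)^2.
\]
The $l$th factor then equals $|1-w_le^{2\ii\vartheta}|^2/(1-w_l)^2$. Its logarithm is a constant minus $2\sum_{j\ge1}w_l^j\cos(2j\vartheta)/j$. The two risks therefore differ by $2\sum_lw_l^n/n$, and $\mathcal E^*\ge w_1^n/n\ge e^{-C_Rn}$.

\subsection{Proof of part (c)}

Let $Q\in[2n,4n)$ be a power of two, and let $\mathcal X=\mathbb F_Q^2$, where $\mathbb F_Q$ is the field with $Q$ elements. Take $k_x=1$ and $k'_x(x,x')=\one\{x=x'\}$. For a polynomial $u$, let $P_u$ be uniform on its graph, with label $Y=1$. For $b\in\{0,1\}$, let $\mu_b$ be the law of $P_u$ when $u(x)-bx^n$ is a uniformly random polynomial of degree less than $n$. Under either law, the values of $u$ at any $n$ distinct points are independent and uniform. So the training data have the same law under $\mu_0$ and $\mu_1$.

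A graph from one family meets a graph from the other in at most $n$ points. Their embeddings are thus at squared distance at least $2(Q-n)/Q^2\ge1/Q$. Let $\mathcal A$ be the set of embeddings arising under $\mu_0$, and put
\[
\varphi(a)=\min\{1,\operatorname{dist}(a,\mathcal A)\}^\alpha,\qquad\kappa(a,a')=\varphi(a)\varphi(a').
\]
Then A~II and A~III hold with the stated constants. The function $(-R\varphi\circ\Phi,0,\dots,0)\in\F$ has risk $1$ under $\mu_0$ and at least $1+RQ^{-\alpha/2}$ under $\mu_1$. Hence $\mathcal E^*\ge RQ^{-\alpha/2}/2\ge Rn^{-\alpha/2}/4$.\qed

\end{document}
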